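# Polynomial-Time Global Convergence of Gaussian MMD Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum maximum mean discrepancy (MMD) estimators are usually computed by gradient descent on a non-convex objective. For the Gaussian kernel and a general target, existing guarantees assume convexity or a gradient-dominance inequality along the trajectory. We prove that on the real line neither is needed. For every target and every lengthscale, the target is the only second-order stationary point of the MMD in Wasserstein space. With $N$ equally weighted particles or Gaussian components, deterministic gradient descent with a small ridge penalty reaches an error of order $\mathrm{OPT}+1/N$, up to a factor polynomial in $\log N$ and in the parameter range. It does so from any initialization, in polynomially many steps, and without separation of the components. The proof rests on a positivity property of Pfaffians. In the plane, we construct a stable spurious equilibrium that defeats every isotropic lengthscale schedule converging to the prescribed value. An anisotropic schedule restores polynomial-time convergence to every empirical target in every dimension.

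## 1 Introduction

Minimum distance estimation fits a model $\mathbb P_\theta$ to a distribution $\mathbb Q$ by minimizing a discrepancy between them. When the discrepancy is the MMD, the estimator needs no likelihood, converges at the parametric rate, and tolerates outliers (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). These are properties of a global minimizer. In practice one runs gradient descent, most often with a Gaussian kernel, and the objective is not convex.

The difficulty is already present when the model is a cloud of freely moving particles. Arbel et al. (2019) proved convergence of the corresponding gradient flow under conditions on its own trajectory, and later analyses have kept conditions of this kind (Chen et al., 2025; Tian et al., 2026). Kang et al. (2026) combine a decreasing lengthscale with preconditioned gradient descent (PGD). They obtain asymptotic convergence by assuming gradient dominance and a projection-residual bound at every iterate, and they identify both assumptions as limitations. This leaves a basic question:

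> *When does Gaussian MMD descent converge globally with no assumption on its trajectory, and how many particles and iterations does it need?*

We first show that on the real line the Gaussian MMD has no spurious second-order stationary point (Theorem 3.1). This holds however far apart the modes of the target lie and however small the lengthscale is.

Our main result makes this quantitative for particle systems and Gaussian location mixtures (Theorems 4.1 and 4.2). It covers finite $N$, discrete time, empirical targets and misspecification. Gradient descent computes in polynomial time an estimator with the statistical rate and robustness of the exact minimum MMD estimator, up to logarithmic factors on a fixed parameter range (Corollary 4.3).

We then turn to higher dimensions. Theorem 3.1 is false in the plane, and isotropic annealing does not restore global convergence (Theorem 5.1). Adapting the lengthscale separately along and across one random direction does, with numbers of particles and iterations independent of the dimension (Theorem 5.2).

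**Notations:** Put $K(x)=e^{-x^2/2}$ and $g(x)=(2/\pi)^{1/4}e^{-x^2}$, so that $g*g=K$, $\|g\|_2=\|g'\|_2=1$ and $\|g''\|_2=\sqrt3$. The norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\|v\|_N^2=N^{-1}\sum_i|v_i|^2$. We write $\psi(\mu)=\int\psi\,d\mu$ and $S(\mu,\nu)=\iint S\,d\mu\,d\nu$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Background & Related Work

**MMD descent.** Let $k_\ell(x,y)=\exp(-|x-y|^2/2\ell^2)$. The witness function is $f_{\ell,\mathbb P,\mathbb Q}=\int k_\ell(\cdot,y)\,d(\mathbb P-\mathbb Q)(y)$, and $\mathrm{MMD}_\ell^2(\mathbb P,\mathbb Q)$ is its integral against $\mathbb P-\mathbb Q$. The nonparametric scheme studied by Kang et al. (2026) is
$$\mathbb P_{t+1}=(\mathrm{Id}-\gamma_t\nabla f_{\ell_t,\mathbb P_t,\mathbb Q})_\#\mathbb P_t,\qquad \ell_t\to\ell>0. \tag{1}$$
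Global convergence of MMD flows is known for the Coulomb kernel (Boufadène and Vialard, 2023; Chizat et al., 2026), and for smooth spectral kernels when the target is uniform on a closed manifold (Lin and Rigollet, 2026). For smoother Sobolev kernels, Chizat et al. (2026) prove local convergence. These results do not cover the Gaussian kernel with a general target.

**Landscape of the MMD.** Alon et al. (2021) establish benign landscapes for several structured Gaussian models. The work closest to ours is that of Logarajah et al. (2026), who use total positivity on the line when positions and weights are optimized *jointly*. With simplex weights and a compactly supported target, they show that $O(\varepsilon^{-4}\log(1/\varepsilon))$ particles make every local minimum $\varepsilon$-accurate.

Stationarity in the weights forces the witness to take a common value on the particles, and their maximum principle starts from this fact. Scheme (1) cannot change weights. Its particles could therefore sit in wells of different depths, which is the situation we must exclude. Two auxiliary arguments of ours, the instability of collisions and the counting of zeros, have counterparts in their paper.

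**Gaussian mixtures.** The likelihood of an equally weighted mixture can have bad local maxima (Jin et al., 2016). Overparameterized gradient EM converges under separation and with weight updates (Zhou et al., 2025). Wang et al. (2026) give a planar example with threefold symmetry in which likelihood descent without weight updates fails.

**Pfaffians.** We use the integration formula of de Bruijn (1955) and total positivity of the Gaussian: $\det[g(z_i-u_j)]>0$ for strictly increasing $(z_i)$ and $(u_j)$ (Karlin, 1968). Pfaffians built from $K'$ also arise for annihilating Brownian motions and real Ginibre matrices (Tribe and Zaboronski, 2014). To our knowledge, their use as optimality certificates for the MMD is new.

## 3 Nonparametric MMD Descent on the Line

By scaling, we take $\ell=1$ in this section. Call $\mu$ *second-order stationary* for the target $\nu$ if $f=K*(\mu-\nu)$ satisfies
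$$f'=0\quad\text{and}\quad f''\ge0\qquad\mu\text{-almost everywhere}. \tag{2}$$
Every local minimizer in the $W_\infty$ metric satisfies (2). Otherwise one could lower the MMD by shifting part of the mass, or by splitting it symmetrically.

**Theorem 3.1 (Domination principle).** *Let $\mu,\nu$ be finite positive measures on $\mathbb R$ satisfying (2). Then $g*\mu\le g*\nu$ everywhere. In particular, if they have the same mass, then $\mu=\nu$.*

**Corollary 3.2 (No spurious limit).** *Let $\mathbb Q$ be any probability measure on $\mathbb R$ and let $\mathbb P_0$ be atomless. Run (1) with $0<\gamma_t<\ell_t^2/2$ and $\sum_t\gamma_t=\infty$. If $\mathbb P_t$ converges weakly to a probability measure, that measure is $\mathbb Q$.*

The proofs are in Appendix B. They rely on a family of test functions, which we now describe. Let $\rho$ be a finitely supported positive measure, and put
$$\omega(a,b)=\int(ab'-a'b)\,d\rho,\qquad \|\chi\|_*=\sum_{k\in\mathbb Z}\|\chi\|_{L^2[k,k+1]}.$$
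Given $\phi\in C^1(\mathbb R)$, consider the linear equation
$$\psi(y)=\phi(y)+\omega\big(\psi,K'(\cdot-y)\big),\qquad y\in\mathbb R. \tag{3}$$

**Proposition 3.3 (Certificates).** *Equation (3) has a unique solution $\psi=T\phi$. Put $S(y,w)=T[K'(\cdot-w)](y)$, and let $\phi=g*\chi$ with $\|\chi\|_*<\infty$.*

*(i) The kernel $S$ is antisymmetric, and $S(y,w)\ge0$ for $y\le w$. If $\chi\ge0$, then $\psi\ge0$ and*
$$S(v,w)\psi(y)\le S(v,y)\psi(w)+S(y,w)\psi(v)\qquad(v\le y\le w). \tag{4}$$

*(ii) Suppose that $L\ge1$, $\operatorname{supp}\rho\subset[-L,L]$ and $\rho(\mathbb R)\le e^{L^2}$. Then, for all $e\in L^2(\mathbb R)$,*
$$\|\psi\|_{C^1}+\|\psi\|_{L^2(\rho)}\le C\sqrt L\,\|\chi\|_*,\qquad |\omega(\psi,(g*e)')|\le C\sqrt L\,\|\chi\|_*\|e\|_2,\qquad |\omega(\psi,x)|\le CL^2\|\chi\|_*.$$

The proof is in Appendix A. To see how the proposition is used, integrate (3) against $\mu-\nu$:
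$$\langle\chi,g*(\mu-\nu)\rangle=\psi(\mu)-\psi(\nu)-\int(\psi f''-\psi'f')\,d\rho. \tag{5}$$
Take $\chi\ge0$ and let $\rho$ be a large multiple of $\mu$. Under (2), the right-hand side is at most $\psi(\mu)$. This is small because $\psi$ is controlled in $L^2(\rho)$. Since the bounds in (ii) do not depend on the number or spacing of the atoms, the argument tolerates errors in (2).

## 4 Parametric MMD Descent on the Line

Fix $s\ge0$ and consider the model
$$\mathbb P_\theta=\frac1N\sum_{i=1}^N\mathcal N(\theta_i,s^2),\qquad\theta\in\mathbb R^N.$$
The case $s=0$ is the particle implementation of MMD descent. The target $\mathbb Q$ is any probability measure on $\mathbb R$, for instance an empirical one.

Choose the unit of length so that $\ell^2+2s^2=1$. For a mixing distribution $\mu$, define
$$D(\mu)=\ell^{-1/2}\,\mathrm{MMD}_\ell\big(\mu*\mathcal N(0,s^2),\mathbb Q\big)=\|g*\mu-q\|_2,\qquad q=\ell^{-1}g(\cdot/\ell)*\mathbb Q.$$
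The identity holds because $\ell^{-1/2}g(\cdot/\ell)$ is a convolution square root of $k_\ell$, and its convolution with $\mathcal N(0,s^2)$ is $\ell^{1/2}g$.

Write $f_\mu=g*(g*\mu-q)$ and $\mu_\theta=N^{-1}\sum_i\delta_{\theta_i}$. We study the iteration
$$\theta_i^{t+1}=\theta_i^t-\gamma\Delta_i(\theta^t),\qquad\Delta_i(\theta)=f_{\mu_\theta}'(\theta_i)+\lambda(\theta_i-a_i). \tag{6}$$
This is gradient descent, in the norm $\|\cdot\|_N$, on
$$\mathcal L(\theta)=\tfrac12D(\mu_\theta)^2+\tfrac\lambda2\|\theta-a\|_N^2.$$
For this model the preconditioner of Kang et al. (2026) is a multiple of the identity, so (6) is also their PGD with a ridge penalty on $\theta$. The penalty keeps components from drifting to infinity.

Our only assumption is that $\lambda$ is an attainable accuracy.

**Assumption 1.** *We have $R\ge1$ and $0<\lambda\le1/2$, and some probability measure $\nu$ on $[-R,R]$ satisfies $D(\nu)\le\lambda$.*

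Set $L=C_0\big(R+\sqrt{\log(1/\lambda)}\big)$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 4.1 (Approximate stationarity implies accuracy).** *Suppose Assumption 1 holds. Let $\mu$ be a finitely supported probability measure, and let $F=f_\mu+\lambda x^2/2$. If*
$$\int|F'|\,d\mu\le\lambda^3\qquad\text{and}\qquad\mu\{|x|\le L^4:\ F''(x)<-\lambda^3\}\le\lambda, \tag{7}$$
*then*
$$D(\mu)+\|g*(\mu-\nu)\|_1+\|g*(\mu-\nu)\|_\infty\le CL^{13}\lambda. \tag{8}$$

**Theorem 4.2 (Global convergence).** *Suppose Assumption 1 holds. Let $N\ge L^9/\lambda$ and $0<\gamma\le1/5$.*

*(i) Take $a_i=\lambda^2i/(2N)$ and any initialization, labelled so that $\theta^0_1\le\dots\le\theta^0_N$. Within*
$$C\gamma^{-1}N^3\lambda^{-6}\big(1+\lambda\|\theta^0\|_N^2\big)$$
*iterations, (6) meets the stopping rule $\max_i|\Delta_i(\theta)|<\lambda^3/(4N)$. Whenever this rule is met, $\mu_\theta$ satisfies (8).*

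*(ii) Take $a=0$, which is ordinary weight decay, and any initialization with distinct coordinates. Then $\theta^t$ converges to some $\theta^\infty$, and $\mu_{\theta^\infty}$ satisfies (8). Every local minimizer of $\mathcal L$ also satisfies (8).*

The proofs are in Appendices C and D. No noise is needed to leave saddle points. The iteration preserves the order of the components, and the stopping rule in (i) forces $F'(\theta_i)$ to increase with $i$. A first-order test therefore certifies the curvature condition in (7).

The parameter $\lambda$ can be chosen from the data. For each dyadic $\lambda\in[1/N,1/2]$, run (i) from $\theta^0=0$ with $\gamma=1/5$, until the stopping rule or the iteration bound is reached. Let $\hat\theta$ be the output with the smallest MMD. This takes $O(N^9)$ iterations in total.

**Corollary 4.3 (Oracle inequality).** *For every $\mathbb Q$, $N\ge2$ and $R\ge1$,*
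$$D(\mu_{\hat\theta})\le C\big(R+\sqrt{\log N}\big)^{22}\Big(\mathrm{OPT}_R+\frac1N\Big),\qquad \mathrm{OPT}_R=\min_{\nu\in\mathcal P([-R,R])}D(\nu).$$
*In particular, let $\mathbb P^*=\nu*\mathcal N(0,s^2)$ with $\nu$ supported in $[-R,R]$. If $\mathbb Q$ is the empirical measure of $m$ independent draws from $(1-\epsilon)\mathbb P^*+\epsilon\mathbb Q'$, with $\mathbb Q'$ arbitrary, then*
$$\mathbb E\,\mathrm{MMD}_\ell(\mathbb P_{\hat\theta},\mathbb P^*)\le C\big(R+\sqrt{\log N}\big)^{22}\big(\epsilon+m^{-1/2}+N^{-1}\big).$$

**Remark 4.4 (The order $1/N$ is optimal).** If $\mathbb Q=\frac12(\delta_{-1}+\delta_1)*\mathcal N(0,s^2)$ and $N$ is odd, then $D(\mu_\theta)\ge c/N$ for every $\theta$; see Appendix D.

## 5 Adaptive Lengthscales in Higher Dimensions

Theorem 3.1 does not extend to the plane.

**Theorem 5.1 (Isotropic schedules can fail).** *Let $d=2$ and $\ell>0$. There are a finitely supported probability measure $\mathbb Q$ and a uniform measure $\mu^*\ne\mathbb Q$ on six points, each of which is a nondegenerate local minimum of $f_{\ell,\mu^*,\mathbb Q}$. For every schedule $\ell_t\to\ell$ and all step sizes $0<\gamma_t\le\ell_t^2/4$, there is a nonempty $W_\infty$-open set of initial laws, including laws with smooth densities, from which (1) satisfies*
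$$\liminf_{t\to\infty}\mathrm{MMD}_\ell(\mathbb P_t,\mathbb Q)\ge\tfrac12\mathrm{MMD}_\ell(\mu^*,\mathbb Q)>0.$$

The proof is in Appendix E. The target is the same for all schedules, while the set of initial laws depends on the schedule. It follows that the gradient-dominance hypothesis cannot be dropped from Theorem 3.1 of Kang et al. (2026).

The obstruction disappears if the lengthscale may depend on the direction. Let $\widehat{\mathbb Q}_m$ be uniform on points $y_1,\dots,y_m$ of the unit ball of $\mathbb R^d$, and let $0<\varepsilon\le1$. For a unit vector $v$ and a lengthscale $\ell_1$, write $x=\ell_1\theta v+z$ with $z\perp v$. Consider the Gaussian kernels
$$k^\tau(x,x')=K(\theta-\theta')\,e^{-\tau|z-z'|^2/2}.$$
We choose $v$, $\ell_1$ and $R$ so that
$$\ell_1\le\varepsilon,\qquad R\ge1/\varepsilon,\qquad|\theta(y_j)|\le R,\qquad|y_j-y_k|\le\varepsilon|\theta(y_j)-\theta(y_k)|\quad\text{for all }j,k. \tag{9}$$

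A random direction achieves this for any data set. Let $G\sim\mathcal N(0,\mathrm{Id})$ and $0<\alpha<1/2$. With probability at least $1-2\alpha$, (9) holds for
$$v=G/|G|,\qquad\ell_1=\varepsilon\alpha/(m^2|G|),\qquad R=m^{5/2}\alpha^{-3/2}/\varepsilon. \tag{10}$$

Start $N$ particles at the origin, and let $f^\tau$ denote the current witness function for $k^\tau$. The schedule has two stages.

1. With infinite transverse lengthscale ($\tau=0$), update the $\theta_i$ as in Theorem 4.2(i), with $s=0$ and $\gamma=1/5$, until the stopping rule is met.
2. Lower the transverse lengthscale to $\tau^{-1/2}$, keep the $\theta_i$ fixed, and take $J$ steps $z_i\leftarrow z_i-\tau^{-1}\nabla_zf^\tau(x_i)$.

**Theorem 5.2 (An anisotropic schedule converges in every dimension).** *Assume (9). For a sufficiently small absolute constant $c_0$, take $\lambda=c_0R^{-23}$, $N=\lceil L^9/\lambda\rceil$, $J=\lceil R^4\rceil$ and $\tau=c_0N^{-2}J^{-5}$. Then the final empirical measure of the particles is within $C\varepsilon$ of $\widehat{\mathbb Q}_m$ in the bounded-Lipschitz distance. The numbers of particles and iterations are polynomial in $R$ and independent of $d$.*

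The proof is in Appendix F. It uses the polynomial dependence on $R$ in Theorem 4.2 in an essential way.

The isotropic $\mathrm{MMD}_\ell$ is at most $\max(1,\ell^{-1})$ times the bounded-Lipschitz distance. Hence, from $m=\lceil\varepsilon^{-2}\rceil$ samples of any $\mathbb Q$ on the unit ball, the scheme reaches $\mathrm{MMD}_\ell(\cdot,\mathbb Q)=O(\varepsilon)$ with any prescribed probability below one, in time polynomial in $d$ and $1/\varepsilon$.

## 6 Conclusions, Limitations and Future Work

On the line, the Gaussian MMD has a benign Wasserstein landscape at every lengthscale, and gradient descent fits overparameterized location mixtures in polynomial time. In the plane the landscape has traps, which an anisotropic schedule avoids.

Our results have several limitations. The exponents are not optimized and do not give practical parameter values. Under misspecification we approximate the minimum up to a factor. For the unpenalized scheme with infinitely many particles, Corollary 3.2 identifies the limit but does not prove that it exists. Theorem 5.2 reproduces the empirical measure, as any exact nonparametric minimizer does, and makes no claim about general generators. It remains open which structured parametric models have a benign landscape in higher dimensions.

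# Appendices

Appendix A constructs the certificates. Appendices B–D prove the results on the line, and Appendices E and F prove those in higher dimensions.

## A Proof of Proposition 3.3

**Step 1: ordered Pfaffians are nonnegative.** Suppose $\chi\ge0$. Adjoin to $\mathbb R$ a largest element $\infty$, and define an antisymmetric kernel by
$$A(x,y)=K'(x-y),\qquad A(x,\infty)=\phi(x).$$
Let $\operatorname{Pf}_A(Z)$ be the Pfaffian of $A$ on a list $Z$ of even length.

For real $z_1<\dots<z_n$, let $\mathbf g_u=(g(z_i-u))_{i\le n}$ and $\dot{\mathbf g}_u=\partial_u\mathbf g_u$. Since $K=g*g$,
$$\sum_{i<j}A(z_i,z_j)\,\mathbf e_i\wedge\mathbf e_j=\frac12\int\mathbf g_u\wedge\dot{\mathbf g}_u\,du.$$
Taking exterior powers gives de Bruijn's formulas
$$\operatorname{Pf}_A(z_1,\dots,z_{2k})=\frac1{2^kk!}\int\det[\mathbf g_{u_1},\dot{\mathbf g}_{u_1},\dots,\mathbf g_{u_k},\dot{\mathbf g}_{u_k}]\,du,$$
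$$\operatorname{Pf}_A(z_1,\dots,z_{2k+1},\infty)=\frac1{2^kk!}\int\det[\mathbf g_{u_1},\dot{\mathbf g}_{u_1},\dots,\mathbf g_{u_k},\dot{\mathbf g}_{u_k},\mathbf g_{u_0}]\,\chi(u_0)\,du.$$
For distinct $u_j$, each determinant is the limit as $\epsilon\downarrow0$ of the same determinant with $\dot{\mathbf g}_{u_j}$ replaced by $\mathbf g_{u_j+\epsilon}/\epsilon$. Sorting its columns only requires moving adjacent pairs, which is an even permutation. Total positivity therefore gives $\operatorname{Pf}_A(Z)\ge0$ for every increasing list $Z$.

**Step 2: a Schur complement.** Write $\rho=\sum_i\rho_i\delta_{x_i}$ with distinct $x_i$ and $\rho_i>0$. Let $X=(x_1,x_1',x_2,x_2',\dots)$, where the index $x_i'$ stands for evaluation of the derivative at $x_i$. Let $X_I$ be the sublist of pairs with $i\in I$. For increasing $Z$,
$$\operatorname{Pf}_A(X_I,Z)\ge0.$$
If $Z$ avoids the $x_i$, this follows from Step 1 by using the pairs $(x_i,x_i+\epsilon)$, dividing by $\epsilon^{|I|}$ and letting $\epsilon\downarrow0$. The general case follows by continuity.

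Let $\Omega$ be block diagonal with blocks $\rho_i^{-1}\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and let $B=\Omega+A_{XX}$. Expanding in the entries of $\Omega$,
$$\operatorname{Pf}\begin{pmatrix}B&A_{XZ}\\A_{ZX}&A_{ZZ}\end{pmatrix}=\sum_I\Big(\prod_{i\notin I}\rho_i^{-1}\Big)\operatorname{Pf}_A(X_I,Z)\ge0. \tag{A.1}$$
For empty $Z$, the term $I=\emptyset$ shows that $\operatorname{Pf}B>0$.

Equation (3) reads $\psi=\phi-A_{\cdot X}\Omega^{-1}\psi_X$. Evaluating on $X$ gives $B\Omega^{-1}\psi_X=\phi_X$. For any $\phi\in C^1$, its unique solution is therefore
$$T\phi=\phi-A_{\cdot X}B^{-1}\phi_X.$$
Thus $S$, extended by $S(y,\infty)=\psi(y)$, is the antisymmetric Schur complement $A-A_{\cdot X}B^{-1}A_{X\cdot}$. The left-hand side of (A.1) equals $\operatorname{Pf}B\cdot\operatorname{Pf}_S(Z)$, so $\operatorname{Pf}_S(Z)\ge0$. The lists $(y,w)$, $(y,\infty)$ and $(v,y,w,\infty)$ give the three inequalities in (i).

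**Step 3: an energy identity.** Define $h(u)=-\omega(\psi,g(\cdot-u))$ and $H=g*h$. Then (3) gives $H'=\psi-\phi$, so $\psi=g*\xi$ with $\xi=\chi+h'$. For $b$ in $L^2$ or of polynomial growth,
$$\omega(\psi,g*b)=-\langle h,b\rangle,\qquad\omega(\psi,(g*b)')=\langle h',b\rangle. \tag{A.2}$$
The definitions also give the tail bound
$$|h(y)|+|H(y)|+|\psi(y)-\phi(y)|\le C\rho(\mathbb R)\,\|\psi\|_{C^1}\,e^{-\operatorname{dist}(y,\operatorname{supp}\rho)^2/4}. \tag{A.3}$$

Suppose now that $\chi\ge0$ is supported in a unit interval and $\|\chi\|_2=1$. Translating $\chi$ and $\rho$ together, we may take this interval to be $[0,1]$. Then $\rho$ is supported in some interval of length $2L$.

Since $g'=-2xg$, we have $x\psi=g*(u\xi)-\frac12(g*\xi)'$. Also $\omega(\psi,x\psi)=\int\psi^2d\rho$ and $\langle h,uh'\rangle=-\frac12\|h\|_2^2$. Hence (A.2) yields
$$2\int\psi^2d\rho+\|h'\|_2^2=\|h\|_2^2-2\langle h,u\chi\rangle-\langle h',\chi\rangle.$$
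By Young's inequality, $4\int\psi^2d\rho+\|h'\|_2^2\le4\|h\|_2^2+3$. Splitting the Fourier integral at frequency $3$ gives $\|h\|_2^2\le\frac19\|h'\|_2^2+C\|H\|_2^2$. Together,
$$\int\psi^2d\rho+\|h\|_2^2+\|h'\|_2^2\le C(1+\|H\|_2^2). \tag{A.4}$$

**Step 4: positivity closes the estimate.** By (i), $H'\ge-\phi$, and $H$ vanishes at $\pm\infty$. Integrating from either end gives $|H|\le\int\phi\le C$. Use this bound within distance $C_1L$ of the interval carrying $\rho$. Elsewhere, use (A.3) and $\|\psi\|_{C^1}\le C(1+\|h'\|_2)$. We obtain
$$\|H\|_2^2\le CC_1L+Ce^{2L^2-C_1^2L^2/2}(1+\|h'\|_2^2).$$
For a large absolute constant $C_1$, the last term can be absorbed in (A.4).

Decompose a general $\chi$ into its positive and negative parts on unit intervals. By linearity,
$$\|\psi\|_{C^1}+\|\psi\|_{L^2(\rho)}+\|h\|_2+\|h'\|_2\le C\sqrt L\,\|\chi\|_*.$$
With (A.2), this proves the first two bounds in (ii). For the third, (A.2) gives $\omega(\psi,x)=-\langle h,u\rangle/\int g$. Apply Cauchy–Schwarz on $|u|\le C_1L$ and (A.3) outside. ∎

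## B Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** If $f=0$, then $\mu=\nu$. Otherwise $f'$ is a nonzero analytic function, so (2) implies that $\mu$ has finite support in each bounded interval.

Fix a bounded, compactly supported $\chi\ge0$. In this proof, constants may depend on $\chi$ and $\mu$. For large $L$, apply Proposition 3.3 with $\rho=L^4\mu|_{[-L,L]}$. By (2) and (5),
$$\langle\chi,g*(\mu-\nu)\rangle\le\psi(\mu).$$
We split the right-hand side into three parts.

- On $[-L,L]$, the integral is at most $CL^{-2}\|\psi\|_{L^2(\rho)}\le CL^{-3/2}$.
- On $|x|>L+L^{1/4}$, (A.3) gives $\psi\le\phi+CL^5e^{-\sqrt L/4}$, which tends to zero uniformly there.
- On the layer $L<|x|\le L+L^{1/4}$, the integral is at most $C\sqrt L$ times the mass of the layer. There are at least $cn^{3/4}$ values of $L\in[n,2n]$ with disjoint layers. For one of them this part is at most $Cn^{-1/4}$.

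Letting $n\to\infty$ gives $\langle\chi,g*(\mu-\nu)\rangle\le0$, and hence $g*\mu\le g*\nu$. If the masses agree, both sides have the same integral and so coincide. Taking Fourier transforms gives $\mu=\nu$. ∎

**Proof of Corollary 3.2.** Let $\mu$ be the limit and let $f_t$ be the witness at time $t$. Then $f_t\to f=f_{\ell,\mu,\mathbb Q}$ in $C^2$ on compact sets. Since $|f_t''|\le2/\ell_t^2$, each update map is strictly increasing. The quantile functions $X_t$ are therefore strictly increasing and satisfy $X_{t+1}=X_t-\gamma_tf_t'(X_t)$. They converge almost everywhere to the quantile function of $\mu$. Since $\sum\gamma_t=\infty$, it follows that $f'=0$ $\mu$-almost everywhere.

Suppose $\mu\ne\mathbb Q$. Then $\mu$ is atomic, and each atom $x$ is the common limit of $X_t(u)$ and $X_t(u')$ for some $u<u'$. If $f''(x)<0$, their positive gap would eventually increase, which is impossible. So (2) holds, contradicting Theorem 3.1. ∎

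## C Proof of Theorem 4.1

The constants in this proof and in the proof of Theorem 4.2 do not depend on $C_0$. We take $C_0$ so large that all Gaussian tails at distance $L/4$ that occur below, multiplied by fixed powers of $L$, are at most $\lambda$.

Put $r=g*(\mu-\nu)$ and $e=q-g*\nu$. Then $\|e\|_2\le\lambda$ and
$$f:=K*(\mu-\nu)=F+g*e-\lambda x^2/2. \tag{C.1}$$
Let $\mu_-$ and $\mu_+$ be the restrictions of $\mu$ to $x<-L$ and $x>L$. Write $\mu_o=\mu_-+\mu_+$ and $M=\mu_o(\mathbb R)$. We apply Proposition 3.3 with
$$\rho=\lambda^{-2}\mu|_E,\qquad E=\{|x|\le L:\ F''(x)\ge-\lambda^3\}.$$
The measure $\tilde\nu=\nu+(F''+\lambda^3)\rho$ is positive and supported in $[-L,L]$. Substituting (C.1) in (5) gives
$$\langle\chi,r\rangle-\psi(\mu_o)+\psi(\tilde\nu)=\int_{[-L,L]}\psi\,d\mu+\int(\lambda^3\psi+\psi'F')\,d\rho-\omega(\psi,(g*e)')+\lambda\,\omega(\psi,x).$$
By (7), the first integral on the right has absolute value at most $\lambda\|\psi\|_{L^2(\rho)}+\lambda\|\psi\|_\infty$, and the second at most $2\lambda\|\psi\|_{C^1}$. Proposition 3.3(ii) therefore gives, for $\chi$ of any sign,
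$$\big|\langle\chi,r\rangle-\psi(\mu_o)+\psi(\tilde\nu)\big|\le CL^2\lambda\|\chi\|_*. \tag{C.2}$$

**Step 1: reduction to the outer mass.** Let $\chi$ be the indicator of $\{r>0\}\cap[-2L,2L]$. Then $\|\chi\|_*\le CL$ and $0\le\psi\le CL^{3/2}$, so $\langle\chi,r\rangle\le C(L^{3/2}M+L^3\lambda)$. Outside $[-2L,2L]$, the integral of $r_+\le g*\mu$ is at most $CM+\lambda$. Since $\int r=0$,
$$\|r\|_1\le C(L^{3/2}M+L^3\lambda). \tag{C.3}$$
The Fourier transform satisfies $|\hat r(\xi)|\le\min(\|r\|_1,Ce^{-\xi^2/4})$, so $\|r\|_\infty\le CL\|r\|_1+\lambda$. Also $D(\mu)\le(\|r\|_1\|r\|_\infty)^{1/2}+\lambda$. It therefore suffices to prove that $M\le CL^{21/2}\lambda$.

We may assume $M\ge L^4\lambda$. Then (C.1) and (C.3) give
$$\|F''\|_\infty\le CL^{3/2}M. \tag{C.4}$$

**Step 2: the outer mass is not far away.** Let $\sigma=S(\mu_-,\mu_+)\ge0$. Apply (C.2) to $\chi=g'*\mu_+$. For this choice $\|\chi\|_*\le CM$ and $\psi=S(\cdot,\mu_+)$, and antisymmetry gives $\psi(\mu_o)=\sigma$. By (C.1) and (7),
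$$\langle\chi,r\rangle=-\int f'\,d\mu_+=\lambda\int|x|\,d\mu_++O(\lambda M).$$
The choice $\chi=-g'*\mu_-$ is treated in the same way. We obtain
$$\begin{aligned}\lambda\int|x|\,d\mu_++S(\tilde\nu,\mu_+)&\le\sigma+CL^2\lambda M,\\ \lambda\int|x|\,d\mu_-+S(\mu_-,\tilde\nu)&\le\sigma+CL^2\lambda M.\end{aligned} \tag{C.5}$$
All four terms on the left are nonnegative.

To bound $\sigma$, take $\chi=\mathbf 1_{[-L/2,L/2]}/\int g$. Then $0\le\phi\le1$, with $\phi\ge1-\lambda$ on $[-R,R]$ and $\phi\le\lambda$ outside $[-L,L]$. Thus $\langle\chi,r\rangle\le-M+2\lambda$, and (C.2) yields
$$\psi(\tilde\nu)-\psi(\mu_o)\ge M-CL^3\lambda\ge M/2.$$
Integrate (4) against $d\mu_-(v)\,d\tilde\nu(y)\,d\mu_+(w)$ and use (C.5):
$$\sigma\,\psi(\tilde\nu)\le S(\mu_-,\tilde\nu)\psi(\mu_+)+S(\tilde\nu,\mu_+)\psi(\mu_-)\le(\sigma+CL^2\lambda M)\,\psi(\mu_o).$$
Since $\psi(\mu_o)\le CL^{3/2}M$, the last two displays give $\sigma\le CL^{7/2}\lambda M$. Returning to (C.5),
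$$\int|x|\,d\mu_o\le\Lambda M,\qquad\text{where }\Lambda=CL^{7/2}\in[L,L^4/2]. \tag{C.6}$$

**Step 3: nearby outer mass repels itself.** Define
$$\alpha(x)=\mathbf 1\{L<|x|\le2\Lambda\},\qquad\beta(x)=2\operatorname{sgn}(x)\min(|x|,3\Lambda)\,\mathbf 1\{|x|>L\}.$$
By (C.6), $\int\alpha\,d\mu\ge M/2$. Cauchy–Schwarz over unit intervals then gives
$$I:=\iint\alpha(x)K(x-y)\,d\mu(x)\,d\mu(y)\ge cM^2/\Lambda.$$
Using $K'=-xK$ and $K''=(x^2-1)K$, and symmetrizing,
$$\int\big(\alpha\,K''*\mu+\beta\,K'*\mu\big)d\mu=-I+\frac12\iint\Big[(\alpha(x)+\alpha(y))(x-y)^2-(\beta(x)-\beta(y))(x-y)\Big]K(x-y)\,d\mu\,d\mu.$$

The bracket is nonpositive when $|x-y|\le L$. If $\alpha(x)=\alpha(y)=0$, this holds because $\beta$ is nondecreasing. Otherwise we may assume by symmetry that $0<y\le x\le3\Lambda$ and $x>L$, and then $\beta(x)-\beta(y)\ge2(x-y)$.

The pairs with $|x-y|>L$ contribute at most $\lambda M$. The terms with $\nu$ in place of the inner $\mu$ are also at most $\lambda M$ in absolute value, because $\nu$ is supported in $[-R,R]$. Hence
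$$\int(\alpha f''+\beta f')\,d\mu\le-I+2\lambda M.$$
On the other hand, (7), (C.1), (C.4) and (C.6) give
$$\int\alpha f''\,d\mu\ge-\lambda\|F''\|_\infty-C\lambda M\ge-CL^{3/2}\lambda M,\qquad\Big|\int\beta f'\,d\mu\Big|\le6\Lambda(\lambda^3+\lambda M+\lambda\Lambda M).$$
Therefore $cM^2/\Lambda\le I\le C\Lambda^2\lambda M$, that is, $M\le C\Lambda^3\lambda\le CL^{21/2}\lambda$. ∎

## D Proofs of Theorem 4.2 and Its Consequences

**Descent.** For every probability measure $\mu$ we have $D(\mu)\le\sqrt2+\lambda<2$, so $|F''|\le\sqrt3D(\mu)+\lambda\le4$. The second derivative of $\mathcal L$ in direction $v$ is
$$\frac1N\sum_iF''(\theta_i)v_i^2+\Big\|\frac1N\sum_iv_i\,g'(\cdot-\theta_i)\Big\|_2^2\le5\|v\|_N^2.$$
For $\gamma\le1/5$ it follows that
$$\mathcal L(\theta^{t+1})\le\mathcal L(\theta^t)-\tfrac\gamma2\|\Delta(\theta^t)\|_N^2. \tag{D.1}$$
The map $x\mapsto x-\gamma F'(x)$ is strictly increasing and $(a_i)$ is nondecreasing. Hence (6) preserves both weak and strict ordering of the coordinates.

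**A counting argument.** Suppose a configuration $\theta$ has the following property:

(P) Every interval on which $F''<0$ contains $\theta_i$ for at most one index $i$.

Call $i$ bad if $|\theta_i|\le L^4$ and $F''(\theta_i)<-\lambda^3$. By (P), bad particles have distinct positions, and $F''$ has a zero between any two of them.

The function $F''$ is entire, and Cauchy–Schwarz gives $|F''(z)|\le Ce^{2|\operatorname{Im}z|^2}$. Apply Jensen's formula on the disc of radius $4L^4$ centred at a bad particle. It shows that $F''$ has at most $C(L^8+\log(1/\lambda))\le CL^8$ zeros in $[-L^4,L^4]$. There are thus at most $L^9\le\lambda N$ bad indices. So (P) implies the second condition in (7).

**Proof of Theorem 4.2(i).** Until the stopping rule is met, $\|\Delta\|_N^2\ge\lambda^6/(16N^3)$. Since $0\le\mathcal L$ and $\mathcal L(\theta^0)\le C(1+\lambda\|\theta^0\|_N^2)$, (D.1) gives the iteration bound.

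When the rule is met, the numbers
$$F'(\theta_i)=\Delta_i+\frac{\lambda^3i}{2N}$$
are at most $\lambda^3$ in absolute value and strictly increasing in $i$. The first fact is the first condition in (7). The second gives (P), because $\theta_1\le\dots\le\theta_N$. Theorem 4.1 applies. ∎

**Proof of Theorem 4.2(ii).** The function $\mathcal L$ is real analytic and coercive, so the iterates are bounded. A bounded gradient descent sequence for a real analytic function that satisfies (D.1) converges (Absil et al., 2005). At the limit, $F'(\theta_i^\infty)=0$ for all $i$.

An interval on which $F''<0$ contains at most one zero of $F'$. Two particles cannot both converge to that zero, since their positive gap would eventually increase. Hence (P) holds and Theorem 4.1 applies.

Property (P) also holds at any local minimizer. Indeed, moving two coincident particles from $x$ to $x\pm\epsilon$ changes $\mathcal L$ by $F''(x)\epsilon^2/N+O(\epsilon^4)$. ∎

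**Proof of Corollary 4.3.** Put $\bar L=C_0(R+\sqrt{\log N})$ and $\lambda_0=\max(\mathrm{OPT}_R,\bar L^9/N)$. If $\lambda_0\le1/2$, one of the runs has $\lambda\in[\lambda_0,2\lambda_0]$ and $L\le\bar L$, and Theorem 4.2(i) applies to it. Otherwise the claim follows from $D\le\sqrt2+\mathrm{OPT}_R$. For the second statement, use the triangle inequality, $\ell\le1$, and $\mathbb E\,\mathrm{MMD}_\ell(\mathbb P^*,\mathbb Q)\le2\epsilon+m^{-1/2}$. ∎

**Proof of Remark 4.4.** Let $\phi_1=(x^2-1)^2K$. Let $\phi_2$ be a cubic polynomial times $K$, with $\phi_2(1)=1$, $\phi_2(-1)=0$ and $\phi_2'(\pm1)=0$. Both lie in the reproducing kernel Hilbert space of $K$, and $\operatorname{dist}(\phi_2,\mathbb Z)\le C\phi_1$ pointwise. Therefore
$$\frac12=\operatorname{dist}\Big(\frac N2,\mathbb Z\Big)\le\Big|\frac N2-\sum_i\phi_2(\theta_i)\Big|+C\sum_i\phi_1(\theta_i)\le CN\,D(\mu_\theta).\qquad∎$$

## E Proof of Theorem 5.1

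**Step 1: a quintic with six wells.** Identify $\mathbb R^2$ with $\mathbb C$, and let
$$p(z)=\Big(\frac{|z|^2}5-\frac73\Big)\operatorname{Re}z^3+\frac32|z|^4-30|z|^2.$$
This polynomial is invariant under conjugation and under rotation by $2\pi/3$. On the real axis $p'(x)=x(x+5)(x+4)(x-3)$, so $3$ and $-4$ are nondegenerate minima along the axis. At both points the mixed derivative vanishes, and the angular second derivative $-9(x^2/5-7/3)x^3$ is positive. Their rotations form a set $X_0$ of six nondegenerate local minima.

No nonzero nonnegative polynomial of degree at most five vanishes on $X_0$. Such a polynomial would have degree at most four. Averaging it over the symmetries would give a nonzero nonnegative polynomial $b_0+b_2|z|^2+b_3\operatorname{Re}z^3+b_4|z|^4$, equal to $b_4(x-3)^2(x+4)^2$ on the real axis. The coefficient of $x$ forces $b_4=0$, and then all $b_j$ vanish.

By the supporting hyperplane theorem, the vector of moments of order at most five of the uniform measure on $X_0$ is interior to the cone generated by point masses. It is therefore interior to the cone generated by some finite set $Y$. Consequently, every vector in a small bounded neighbourhood $U$ of it is the moment vector of a positive measure on $Y$, which can be chosen to depend affinely on the vector.

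**Step 2: realizing $p$ as a witness.** By scaling, it suffices to treat one lengthscale, and we take $\ell^{-2}=\epsilon$ small. Let $w(x)=e^{-\epsilon|x|^2/2}$. For a compactly supported signed measure $\eta$, the witness is
$$f(x)=w(x)\sum_\alpha\frac{\epsilon^{|\alpha|}}{\alpha!}\,x^\alpha\int y^\alpha w\,d\eta.$$
Fix small disjoint closed discs around the points of $X_0$ on which $p$ is strongly convex. Let $X$ consist of one point in each disc, with uniform measure $\mu_X$. For $|b|\le\bar b\,\epsilon^{-2}$, we choose a positive measure $\nu$ on $Y$ such that $\eta=\mu_X-\nu$ satisfies
$$\int y^\alpha w\,d\eta=\kappa\,\epsilon^{5-|\alpha|}\,\partial^\alpha\big[(p+b)/w\big](0),\qquad|\alpha|\le5. \tag{E.1}$$
The right-hand side is $O(\kappa(1+\bar b\epsilon))$. We first fix $\kappa>0$ and the discs small enough, then fix $\bar b$, and finally let $\epsilon$ be small. The required moments of $w\nu$ then lie in $U$. So $\nu$ exists, has bounded mass, and depends continuously on $(X,b)$.

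By (E.1), the functions $f/w$ and $\kappa\epsilon^5(p+b)/w$ have the same Taylor polynomial of degree five. Bounding the two remainders gives
$$f=\kappa\epsilon^5(p+b)+O\big((1+\bar b)\epsilon^6\big)\quad\text{in }C^2\text{ on the discs}.$$
For small $\epsilon$, $f$ thus has a unique minimizer in each disc, which is interior and nondegenerate. Denote the six minimizers by $\Phi(X,b)$; they depend continuously on $(X,b)$.

Next, expand $1/w=1+\epsilon|y|^2/2+\epsilon^2|y|^4/8+O(\epsilon^3)$ and integrate against $w\,d\eta$. By (E.1),
$$\eta(\mathbb R^2)=3\kappa b\,\epsilon^5+O(\epsilon^3),$$
with an implied constant independent of $\bar b$. For $\bar b$ large, the continuous map
$$(X,b)\mapsto\Big(\Phi(X,b),\ b-\frac{\eta(\mathbb R^2)}{3\kappa\epsilon^5}\Big)$$
therefore sends its compact convex domain into itself. By Brouwer's theorem it has a fixed point. There, $\mathbb Q=\nu$ is a probability measure and $\mu^*=\mu_X$ is supported on nondegenerate local minima of $f$. In particular $f\ne0$, so $\mu^*\neq\mathbb Q$.

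**Step 3: stability.** Rescale so that $\ell=1$. Represent laws by bounded random vectors $Z$ on an atomless probability space. Then (1) becomes $Z\mapsto Z-\gamma_tV_{\ell_t}(Z)$, where
$$V_{\ell'}(Z)=\nabla f_{\ell',\mathrm{law}(Z),\mathbb Q}(Z).$$
This map is $C^1$ in $(\ell',Z)$ and is $3/\ell'^2$-Lipschitz on $L^\infty$.

Let $Z^*$ have law $\mu^*$, so that $V_1(Z^*)=0$. Split a perturbation into its six conditional means given $Z^*$ and a centred remainder. On the remainder, $DV_1(Z^*)$ acts by multiplication with the positive definite matrices $\nabla^2f(Z^*)$. On the means, it acts by the same matrices plus a positive semidefinite kernel matrix. All eigenvalues are at most $3$.

Use the Euclidean norm for the means plus the supremum norm for the remainder. Then $\|\mathrm{Id}-\gamma DV_1(Z^*)\|\le1-2c\gamma$ for $\gamma\le1/3$. For $Z$ near $Z^*$ and $t$ large, it follows that
$$\|Z-\gamma_tV_{\ell_t}(Z)-Z^*\|\le(1-c\gamma_t)\|Z-Z^*\|+C\gamma_t|\ell_t-1|.$$
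Every sufficiently small open ball around $Z^*$ is therefore invariant after some time $t_0$. Choose one on which the MMD to $\mathbb Q$ exceeds $\frac12\mathrm{MMD}_1(\mu^*,\mathbb Q)$.

Each of the first $t_0$ updates is a homeomorphism of $L^\infty$, because $3\gamma_t/\ell_t^2<1$. The preimage of the ball is thus a nonempty open set. Its laws form a $W_\infty$-open set, and laws with smooth densities are dense in $W_\infty$. ∎

## F Proof of Theorem 5.2

Reduction to one dimension by a random projection is standard in mixture learning (Kalai et al., 2010). We combine it with a comparison of the second stage to Landweber's iteration for kernel regression.

**The random direction.** For a unit vector $u$, the event $|\langle G,u\rangle|<\alpha/m^2$ has probability at most $\alpha/m^2$. Apply this to the normalized nonzero differences $y_j-y_k$ with $j<k$, and to one further unit vector, which ensures $|G|\ge\alpha/m^2$. By Chebyshev's inequality, $\max_j|\langle G,y_j\rangle|\le\sqrt{m/\alpha}$ with probability at least $1-\alpha$. A union bound shows that (10) satisfies (9) with probability at least $1-2\alpha$.

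**The first stage.** Let $\nu$ be the uniform measure on the points $\theta(y_j)$. Let $\mu$ be the output of the first stage, and let $\eta=\mu-\nu$. Theorem 4.2(i) gives
$$\|g*\eta\|_1+\|g*\eta\|_\infty\le\beta:=CL^{13}\lambda.$$
By decreasing $c_0$, we can make $J^2\beta/\varepsilon^2$ smaller than any prescribed absolute constant. A product of two translates of $K$ is a bounded multiple of a translate of $g$. Hence
$$\|K*\eta\|_\infty+\sup_{u,u'}\Big|\int K(\cdot-u)K(\cdot-u')\,d\eta\Big|\le C\beta. \tag{F.1}$$

By (9), the data lie on the graph $z=\varphi(\theta)$ of an $\varepsilon$-Lipschitz map. Extend $\varphi$ piecewise linearly to an $\varepsilon$-Lipschitz map on $\mathbb R$, bounded by one and supported in $[-2R,2R]$. The function $\tilde\varphi=K*\varphi/\sqrt{2\pi}$ satisfies $|\tilde\varphi-\varphi|\le\varepsilon$. It is the convolution of $K$ with a vector measure of total variation at most $2R$, so its norm in the reproducing kernel Hilbert space is at most $2R$.

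**An ideal second stage.** Let $\mathcal K_\nu$ be the integral operator with kernel $K$ on $L^2(\nu)$, and let $\mathcal K_\mu$ be the matrix $[K(\theta_i-\theta_k)/N]$. Both have spectrum in $[0,1]$. Define
$$\zeta_0=0,\qquad\zeta_{j+1}=\zeta_j-K*\big((\zeta_j-\varphi)\nu\big).$$
On the support of $\nu$, we have $\varphi-\zeta_j=(\mathrm{Id}-\mathcal K_\nu)^j\varphi$. Hence $\zeta_j$ is the convolution of $K$ with a vector measure of total variation at most $j$. Since $\sup_{0\le x\le1}\sqrt x(1-x)^J\le J^{-1/2}$,
$$\|\zeta_J-\tilde\varphi\|_{L^2(\nu)}\le2\varepsilon+2R/\sqrt J\le4\varepsilon.$$
By (F.1), replacing $\nu$ by $\mu$ changes the square of this norm by at most $CJ^2\beta$. Therefore $\|\zeta_J-\varphi\|_{L^2(\mu)}\le C\varepsilon$.

**The actual second stage.** Replacing the transverse factor of the kernel by one gives
$$\tau^{-1}\nabla_zf^\tau(x_i)=(\mathcal K_\mu z)_i-K*(\varphi\nu)(\theta_i)-z_i\,(K*\eta)(\theta_i)+O\big(\tau(1+\max_k|z_k|)^3\big).$$
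Let $z^j$ be the $j$-th iterate and put $w_i^j=z_i^j-\zeta_j(\theta_i)$. Up to the same error term,
$$w_i^{j+1}=\big((\mathrm{Id}-\mathcal K_\mu)w^j\big)_i-K*(\zeta_j\eta)(\theta_i)+z_i^j\,(K*\eta)(\theta_i).$$
As long as $\|w^j\|_N\le1$, we have $\|z^j\|_N\le2J$ and $\max_k|z_k^j|\le2J\sqrt N$. Then (F.1) gives
$$\|w^{j+1}\|_N\le\|w^j\|_N+CJ\beta+C\tau N^{3/2}J^3.$$
Since $w^0=0$, induction yields $\|w^J\|_N\le\varepsilon$ for small $c_0$.

**Conclusion.** The map $\Gamma(\theta)=\ell_1\theta v+\varphi(\theta)$ is $2\varepsilon$-Lipschitz, and $\Gamma_\#\nu=\widehat{\mathbb Q}_m$. We have shown that the final particles are within $C\varepsilon$ of the points $\Gamma(\theta_i)$ in the norm $\|\cdot\|_N$.

Let $u$ be $1$-Lipschitz and bounded by one. Then $u\circ\Gamma$ differs from its convolution with $g/\int g$ by at most $C\varepsilon$, so
$$\Big|\int u\circ\Gamma\,d\eta\Big|\le C\varepsilon+C\|g*\eta\|_1\le C\varepsilon.$$
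This proves the bound in the bounded-Lipschitz distance. The number of iterations is $O(N^3\lambda^{-6})+J$, which is polynomial in $R$. ∎
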